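\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\DS}{\mathcal D}
\newcommand{\AT}{\mathcal A}

\begin{document}

\title{SHARP FINITE SAMPLE LIMITS ON THE DEGREES OF FREEDOM OF THE SPECTRA OF
DOUBLY STOCHASTIC SPIKE TRAINS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Jarvis and Mitra found that the number of spikes limits the degrees of freedom of
tapered spectral estimates. Their calculation is approximate and assumes a Poisson
process whose rate is Gaussian with small variance. Here the limit is established
as an exact inequality, at every sample size, for every doubly stochastic Poisson
process whose rate is stationary with a finite fourth moment. It applies to every
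estimator, quadratic or not, which is unbiased for the smoothed spectrum over this
class. If $N_s$ is the expected number of spikes and $\nu_0$ the degrees of freedom
allowed by the smoothing bandwidth, the actual degrees of freedom are at most the
harmonic sum of $\nu_0$ and $2N_s$ when $\nu_0\ge 2N_s$, and at most
$(\nu_0+2N_s)/4$ otherwise. Both bounds are asymptotically sharp over the choice of
process and smoothing kernel. They follow from a variance inequality which contains
every term of the Jarvis--Mitra correction and is attained by homogeneous Poisson
trains. Biased estimators obey a minimax form of the spike count limit at every
sample size, even for bursting cells, and of the full inequality as the number of
trials grows. Refractory trains can exceed the spike count limit, and a replacement
is proved under a mixing condition.
\end{abstract}

\section{Introduction}

The spectrum of a spike train often has to be estimated from a few short trials
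containing some tens of spikes. Large sample error bars then overstate what
smoothing achieves. It is of practical interest to know whether the shortfall
belongs to the estimator, in which case a better one should be sought, or to the
data, in which case more must be recorded.

\citet{JM} calculated the shortfall for direct, lag window and multitaper
estimators. For $N_T$ trials of length $T$ their result is
\begin{gather}
\var\{I(f)\}\simeq \frac{2E\{I(f)\}^2}{\nu_0}+\frac{C_h\Phi(f)}{N_TT},
\label{jm}\\
\Phi(f)=\lambda+4S_G(f)+2S_G(0)+S_G(2f).\label{jmphi}
\end{gather}
Here $\lambda$ is the mean rate, $S_G$ is the spectrum of the rate and $C_h\ge1$
depends on the taper. The second term survives any amount of smoothing, so the spike
count caps the degrees of freedom. The derivation takes the rate to be Gaussian,
which is only approximately possible for a nonnegative quantity. It also needs a
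slowly varying spectrum and a frequency above the smoothing width, and it concerns
those particular estimators.

The large sample behaviour of tapered estimators is well understood under cumulant
or mixing conditions \citep{Br,Ei,Ra,YG}. \citet{Ma} gives finite sample upper
bounds on the risk of multitaper estimators, and the minimax rate over H\"older
classes at unit intensity. That lower bound has an unspecified constant and does not
separate the number of spikes from the length of the record. Variance lower bounds
of the order of the observed volume are known for particular statistics
\citep{ST,FH}. The closest work on optimality is that of \citet{St}, on
asymptotically optimal pair counts for a Poisson process, continued for processes on
the line by \citet{SQL}, and that of \citet{GW} on the asymptotic efficiency of
empirical averages for Gibbs fields. The bounds given below differ in holding with
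explicit constants at each finite $T$, for arbitrarily strong rate fluctuations,
and for all unbiased estimators at once.

Sections \ref{pop} and \ref{est} describe the processes and estimators. Section
\ref{fse} gives the limit on the degrees of freedom, followed by the full variance
inequality and its relation to equation \ref{jm}. Section \ref{biased} removes the
requirement of unbiasedness, section \ref{refr} treats trains which are not doubly
stochastic, and section \ref{design} draws a consequence for experimental design.
The coherency is not considered.

The main step is to show that any unbiased estimator, when slid along a finite spike
train and integrated, reproduces one fixed quadratic form. This combines the
completeness argument for unbiased estimation \citep{Ha} with the device of testing
an identity on periodic orbits \citep{Li}. The Poisson variance formula of
\citet{LP} then turns the identity into an inequality.

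\section{Population measures}
\label{pop}

\subsection{Spike trains}

A spike train is a simple point process $N$ with spike times $\{t_i\}$, and $N(T)$
is the number of spikes in $[0,T]$. Let $\AT$ be the class of laws of strictly
stationary trains with $E\{N(1)^4\}<\infty$. The data are $N_T$ independent trials
with a common law $P$ and mean rate $\lambda>0$, each observed on $[0,T]$. The
expected number of spikes is
\[
N_s=\lambda TN_T .
\]

\subsection{Doubly stochastic trains}

A train is doubly stochastic if, given a random rate $r(t)\ge0$, it is a Poisson
process with that rate. Let $\DS\subset\AT$ be the class for which $r$ is measurable
and strictly stationary with $E\{r(0)^4\}<\infty$. The rate need not be Gaussian,
weakly modulated, mixing or ergodic. Write
\[
M(\tau)=E\{r(0)r(\tau)\}.
\]
When $r$ has a spectral density $S_G$, the train has spectrum $S=\lambda+S_G$.

\subsection{Effective duration}
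\label{dur}

One term of the result depends on the memory of the rate. Let $\rho(g)$ be the
supremum of the correlations between square integrable functions of $r$ on
$(-\infty,0]$ and of $r$ on $[g,\infty)$, with $\rho=0$ for a nonrandom rate. Define
\begin{equation}
T_*=\inf_{D\ge T}\;D\Big\{1+2\sum_{j\ge1}\rho(jD-T)\Big\}.\label{tstar}
\end{equation}
If stretches of the rate separated by a time $m$ are independent then
$T\le T_*\le T+m$. In general $T_*$ is finite exactly when $\rho$ is integrable. In
that case $T_*/T\to1$ as $T\to\infty$, since for $D=T+\sqrt T$ the sum is at most
$\rho(\sqrt T)+D^{-1}\int_0^\infty\rho$.

\section{Estimating the spectrum}
\label{est}

\subsection{The smoothed spectrum}

A \emph{window} is a real, even, continuous function $a$ whose Fourier transform $k$
is nonnegative, and which satisfies, for some constant $C$,
\[
a(0)>0,\qquad \int a(\tau)\,d\tau=0,\qquad |a(\tau)|\le C\max(T-|\tau|,0).
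\]
The quantity to be estimated is
\begin{equation}
\theta(P)=E\sum_{t_i\in[0,1]}\sum_j a(t_i-t_j),\label{theta}
\end{equation}
where, as in all double sums below, the term $j=i$ is included. When the spectrum
exists, $\theta=\int k(f)S(f)\,df$.

This is exactly the expectation of the usual estimators. For a bounded taper $h$
with transform $H$, subtraction of the sample rate gives the direct estimate
$|\sum_jg(t_j)|^2$, where $g(t)=h(t)e^{-2\pi ift}-H(f)/T$ on $[0,T]$ and $g=0$
elsewhere. Its expectation is $\theta$ with
$a(\tau)=\mathrm{Re}\int g(t)g(t+\tau)^*dt$. Since $\int g=0$, this is a window
unless $g$ vanishes. Averaging over trials, over tapers, or over frequency with
nonnegative weights preserves this form.

An \emph{estimator} $U$ is any measurable function of all the trials. It is
\emph{unbiased on} $\DS$ if it is integrable with mean $\theta(P)$ for every
$P\in\DS$, and similarly for $\AT$. Each of the tapered estimators just described is
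unbiased on $\AT$ for its own window. So is the trial average $U^*$ of the edge
corrected sum \citep{OS}
\begin{equation}
u^*=\sum_{i,j}\frac{a(t_i-t_j)}{T-|t_i-t_j|}.\label{ustar}
\end{equation}

\subsection{Degrees of freedom}

The degrees of freedom of $U$, and those allowed by the bandwidth of $k$, are
\begin{equation}
\nu=\frac{2\theta^2}{\var U},\qquad
\nu_0=N_TT\,\frac{(\int k)^2}{\int k^2}=N_TT\,\frac{a(0)^2}{\int a^2}.
\end{equation}
This $\nu_0$ depends only on the quantity estimated, as it must if different
estimators are to be compared. For the idealised kernel which is flat within $W$ of
$\pm f$ it equals $4WTN_T$, the multitaper value $2N_TK$ with $K=2WT$ tapers.

A homogeneous Poisson process has $\theta=\lambda_{hf}$, where
$\lambda_{hf}=a(0)\lambda$ is the high frequency level. For $P\in\DS$,
$\theta=\lambda_{hf}+\int aM$, and the integral is nonnegative because $a$ and $M$
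are positive definite. Hence
\[
x=\lambda_{hf}/\theta
\]
lies in $(0,1]$. It is small at a strong spectral peak.

\section{Finite Size Effects}
\label{fse}

The results are stated and discussed in this and the next two sections. All proofs
are in appendix \ref{app}. The simplest form involves only the spike count, the
bandwidth and the height of the spectrum.

\begin{theorem}\label{dof}
Let $P\in\DS$ and let $U$ be unbiased on $\DS$. For every $T$, $N_T$ and window,
\begin{equation}
\frac1\nu\;\ge\;\frac{x^2}{\nu_0}+\frac{(2-x)^2}{2N_s}.\label{main1}
\end{equation}
Consequently
\begin{equation}
\nu\le
\begin{cases}
\Big(\dfrac1{\nu_0}+\dfrac1{2N_s}\Big)^{-1}&\text{if }\nu_0\ge2N_s,\\[3mm]
\dfrac{\nu_0+2N_s}{4}&\text{if }\nu_0\le2N_s.
\end{cases}\label{main2}
\end{equation}
For every $x_0\in(0,1]$ and $\gamma>0$ there is a sequence of durations, windows,
laws in $\DS$ and unbiased estimators along which $x\to x_0$,
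$\nu_0/(2N_s)\to\gamma$, and the ratio of the two sides of (\ref{main1}) tends to
one.
\end{theorem}

In particular $\nu$ is always below $2N_s$, and at a strong peak the limit falls
towards $N_s/2$. The harmonic sum which \citet{JM} found for the homogeneous Poisson
process is an upper bound throughout $\DS$ once $\nu_0\ge2N_s$. By the last part of
the theorem this threshold cannot be lowered. The examples showing this use a kernel
with a broad and a narrow component, so a stronger bound may hold for a given kernel.

The full result involves three quantities. With $*$ denoting convolution and
$y(t)=r(t)\{a(0)+(a*r)(t)\}$, they are
\begin{align}
V_0&=\int\cov\{y(0),y(t)\}\,dt,\\
V_1&=E\big[r(0)\{a(0)+2(a*r)(0)\}^2\big],\\
V_2(T)&=2\int_{-T}^{T}\frac{a(\tau)^2M(\tau)}{1-|\tau|/T}\,d\tau
\;\ge\;V_2=2\int a(\tau)^2M(\tau)\,d\tau .
\end{align}
They measure the noise due to the rate, to single spikes and to pairs of spikes.
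The integral $V_0$ converges absolutely when $T_*<\infty$. Otherwise $V_0/T_*$ is to
be read as zero.

\begin{theorem}\label{full}
Let $P\in\DS$ and let $U$ be unbiased on $\DS$. For every $T$, $N_T$ and window,
\begin{equation}
N_T\var U\;\ge\;B(P)=\frac{V_0}{T_*}+\frac{V_1+V_2(T)}{T}.\label{main3}
\end{equation}
If $P$ is homogeneous Poisson, equality holds for every $T$ and $N_T$ for an
unbiased estimator depending on $\lambda$. For any fixed window and any $P\in\DS$
with integrable $\rho$, the ratio $N_T\var U^*/B(P)$ tends to one as $T\to\infty$.
\end{theorem}

To compare this with equation \ref{jm}, suppose that the covariance of the rate and
its third and fourth cumulant functions $\kappa_3,\kappa_4$ are integrable. Then
\begin{equation}
V_0+V_1+V_2=2\int k^2S^2+\iint k(f)k(f')\Phi(f,f')\,df\,df'+\mathcal R,
\label{spec}
\end{equation}
where
\begin{align*}
\Phi(f,f')&=\lambda+2S_G(f)+2S_G(f')+S_G(0)+S_G(f-f')+S_G(f+f'),\\
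\mathcal R&=\iint\{4a(s)a(t)+2a(0)a(s-t)\}\kappa_3(s,t)\,ds\,dt\\
&\qquad+\iiint a(s)a(t-v)\kappa_4(s,t,v)\,ds\,dt\,dv .
\end{align*}
The Gaussian assumption amounts to dropping $\mathcal R$. For a narrow kernel of
unit area at $\pm f$, the first term of (\ref{spec}) divided by $N_TT$ is
$2S(f)^2/\nu_0$, and $\Phi(f,\pm f)$ is the function in equation \ref{jmphi}. Thus
the Jarvis--Mitra formula with $C_h=1$, averaged over the kernel, completed by
$\mathcal R$ and with $T_*$ in place of $T$, is a lower bound on the variance of
every estimator unbiased on $\DS$.

\section{Biased Estimators}
\label{biased}

One might hope to evade these limits by accepting some bias, for instance by fitting
a model. No bound can then hold at a single $P$, since a constant estimator may
happen to be right. The appropriate measure is the largest mean square error over
laws near $P$.

\subsection{Any sample size}

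The spike count limit needs only an uncertain overall scale of the rate, and it
extends to bursting cells. Replace each event of a train in $\DS$, with rate $r$, by
an independent copy of a random finite set $\xi$ of spikes, translated to the event.
The size of $\xi$ is assumed to have a finite second moment. This includes stationary
linear Hawkes processes \citep{HO}. Let $P_v$ be the law obtained with rate $v^2r$,
let $\theta$ and $N_s$ refer to $v=1$, and put
\[
\theta_1=E\{r(0)\}\,E\sum_{s,t\in\xi}a(s-t).
\]
Without bursts, $\theta_1=\lambda_{hf}$.

\begin{theorem}\label{scale}
One has $0\le\theta_1\le\theta$, and for every estimator $U$, every $T$ and $N_T$,
and $0<\eta<1$,
\begin{equation}
\sup_{|v-1|\le\eta}E_{P_v}\{U-\theta(P_v)\}^2\;\ge\;
\frac{(2\theta-\theta_1)^2}{N_s+\pi^2/(4\eta^2)} .
\end{equation}
\end{theorem}

Without bursts, and for $\eta^2N_s$ large, this is the second term of
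(\ref{main1}). It holds even if the law of the rate is known apart from its scale.

\subsection{Many short trials}

For $P\in\DS$ and $0<\delta<1$, let $\mathcal N_\delta(P)$ consist of the mixtures
$(1-\delta)P+\delta P''$ in which $P''\in\DS$ has a rate bounded by $\lambda$. In
such a mixture a fraction $\delta$ of the trials have a different rate process.

\begin{theorem}\label{trials}
For every $P\in\DS$, every fixed $T$ and window, and $0<\delta<1$,
\begin{equation}
\liminf_{N_T\to\infty}\;N_T\inf_U\sup_{P'\in\mathcal N_\delta(P)}
E_{P'}\{U-\theta(P')\}^2\;\ge\;(1-\delta)B(P),\label{main4}
\end{equation}
where the infimum is over all estimators.
\end{theorem}

\section{Refractory Spike Trains}
\label{refr}

The bound $\nu<2N_s$ does not extend to all of $\AT$. Consider a stationary renewal
train whose intervals are a dead time $\tau_0$ plus an exponential variable, and a
window vanishing for $|\tau|\ge\tau_0$. Then $u^*=a(0)N(T)/T$ and
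$\theta=a(0)\lambda$. The squared coefficient of variation of the intervals is
$(1-\lambda\tau_0)^2$, so by the renewal formula for the variance of $N(T)$,
\[
\frac{\nu}{2N_s}\longrightarrow\frac1{(1-\lambda\tau_0)^2}\qquad(T\to\infty).
\]
This can be arbitrarily large. A finite sample bound nevertheless remains. For a
finite set of spikes $\omega$ write $Q(\omega)=\sum_{s,t\in\omega}a(s-t)$, and let
$Q_R$ be its value on the spikes in $[0,R]$.

\begin{theorem}\label{general}
Let $P\in\AT$. Define $\rho$ and $T_*$ from the spike train itself instead of the
rate, and suppose $T_*<\infty$. Then $V=\lim_{R\to\infty}R^{-1}\var Q_R$ exists, and
every $U$ unbiased on $\AT$ satisfies $N_T\var U\ge V/T_*$.
\end{theorem}

\section{Experimental Design}
\label{design}

Let $\alpha=(\theta-\lambda_{hf})/\lambda_{hf}$ be the size of a spectral feature of
a doubly stochastic train. By (\ref{main1}), an estimator unbiased on $\DS$ has
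relative standard error at most $\epsilon$ only if
\begin{equation}
N_s\ge\frac1{\epsilon^2}\,\frac{1+4\alpha+4\alpha^2}{(1+\alpha)^2}.
\end{equation}
With unlimited smoothing, the design formula of \citet{JM} has $C_h(1+4\alpha)$ in
the numerator. The term $4\alpha^2$ matters for large features, where heavy smoothing
is incompatible with a rate of small variance. For $\alpha=3$ and $\epsilon=0.1$ that
formula, with $C_h=1.5$, asks for about 122 spikes, whereas more than 306 are needed.

\section{Summary}

For doubly stochastic trains the limit set by the spike count cannot be removed by a
different choice of unbiased estimator, nor, in the minimax sense, by a biased one.
It does not depend on Gaussianity, weak modulation or smoothness of the spectrum.
Table \ref{tab} collects the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|c|}\hline
Trains & Estimators & Lower bound & Theorem\\\hline
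$\DS$ & unbiased on $\DS$ & $1/\nu\ge x^2/\nu_0+(2-x)^2/(2N_s)$ & \ref{dof}\\
$\DS$ & unbiased on $\DS$ & $\var U\ge B(P)/N_T$ & \ref{full}\\
$\DS$ with bursts & all (minimax) & $(2\theta-\theta_1)^2/\{N_s+\pi^2/(4\eta^2)\}$
 & \ref{scale}\\
$\DS$ & all (minimax) & $(1-\delta)B(P)/N_T$ as $N_T\to\infty$ & \ref{trials}\\
$\AT$, $T_*<\infty$ & unbiased on $\AT$ & $\var U\ge V/(N_TT_*)$ & \ref{general}\\\hline
\end{tabular}
\caption{The main formulae. All hold at finite $T$.}
\label{tab}
\end{table}

\appendix
\section{Derivation of the Finite Size Bounds}
\label{app}

\subsection{Standard results}

Let $D_tF(\omega)=F(\omega\cup\{t\})-F(\omega)$. For a Poisson process with
integrable rate $z$ and square integrable $F$ \citep[Theorem 1.1]{LP},
\begin{equation}
\var F=\sum_{n\ge1}\frac1{n!}\int\big(E\,D_{t_1}\!\cdots D_{t_n}F\big)^2
\prod_{i=1}^n z(t_i)\,dt_i .\label{fock}
\end{equation}
The Mecke formula states that
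$E\sum_{t\in N}G(t,N)=\int E\,G(t,N\cup\{t\})z(t)\,dt$ for $G\ge0$.

The van Trees inequality \citep{GL} is used with the prior
$p(v)=\eta^{-1}\cos^2\{\pi(v-v_0)/2\eta\}$ on $|v-v_0|\le\eta$. For a family of
densities smooth in $v$, with Fisher information $\mathcal I(v)$, a smooth target
$\psi$ and any estimator $U$,
\begin{equation}
\sup_{|v-v_0|\le\eta}E_v\{U-\psi(v)\}^2\ge
\frac{(\int\psi'p)^2}{\int\mathcal Ip+\pi^2/\eta^2}.\label{vt}
\end{equation}

\subsection{Reduction to one trial}
\label{one}

Let $U$ be unbiased on $\DS$ with finite variance at $P$, and put $n=N_T$. Averaging
over permutations of the trials does not increase the variance, so $U$ may be taken
symmetric. The class $\DS$ is convex and $\theta$ is linear in the law. For
$P'\in\DS$, the mean of $U$ under $(1-\epsilon)P+\epsilon P'$ is therefore a
polynomial in $\epsilon$ equal to $(1-\epsilon)\theta(P)+\epsilon\theta(P')$.
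Differentiating at zero shows that
\[
u(\omega)=n\int U(\omega,\omega_2,\dots,\omega_n)\,P(d\omega_2)\cdots P(d\omega_n)
-(n-1)\theta(P)
\]
has mean $\theta(P')$ under $P'$. The integrals converge absolutely because $U$ is
integrable under $(P+P')/2$; set $u=0$ on the exceptional set. Projection of $U$ on
sums of functions of single trials \citep{Ho} gives $\var_PU\ge\var_P(u)/n$. It
therefore suffices to bound $\var_Pu$ for an unbiased $u$ based on one trial. The
same argument applies to $\AT$.

\subsection{The sliding identity}

Write $u_s(\omega)=u((\omega-s)\cap[0,T])$ for the estimate computed on $[s,s+T]$.

A \emph{test rate} $z$ has a period $R\in\{3T,4T,\dots\}$, is constant on each of
$2^l$ equal parts of $[0,R)$, and has its heights in $(0,\lambda)$. Let $P_z\in\DS$
be the law with rate $z$ shifted by a uniform phase. Let $\Pi$ be a distribution on
test rates which gives positive probability to each pair $(R,l)$, and under which the
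heights are independent and uniform given $(R,l)$.

\begin{lemma}\label{slide}
Suppose that $u$ is integrable with mean $\theta(P_z)$ under $P_z$ for $\Pi$-almost
every $z$. Then $u(\emptyset)=0$ and, for every $j$ and Lebesgue almost every set
$\omega$ of $j$ spikes,
\begin{equation}
\int_{-\infty}^{\infty}u_s(\omega)\,ds=Q(\omega),\label{id}
\end{equation}
the integral converging absolutely.
\end{lemma}

\begin{proof}
Fix $R$ and regard $[0,R)$ as a circle. For a finite subset $\omega$ put
\[
F(\omega)=\int_0^Ru_s(\omega)\,ds-\sum_{s,t\in\omega}a(\mathrm{dist}(s,t)),
\]
with arcs and distances taken on the circle. Let $E_z$ refer to the Poisson process
of rate $z$ on the circle. Its restriction to a uniformly placed arc of length $T$
has the law of a trial from $P_z$, and the double sum has mean $R\,\theta(P_z)$.
Hence $E_z|F|<\infty$ and $E_zF=0$ for every $l$ and almost all heights. Now
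\[
e^{\int z}E_zF=\sum_{j\ge0}\frac1{j!}\int F(\{t_1,\dots,t_j\})\prod_i z(t_i)\,dt_i
\]
is a power series in the $2^l$ heights. It converges absolutely on the open cube and
vanishes almost everywhere there, so all its coefficients vanish. These are positive
multiples of the integrals of $F$ over products of the $2^l$ intervals. Since $l$ is
arbitrary, $F=0$ almost everywhere for each $j$.

The case $j=0$ gives $u(\emptyset)=0$. For $\omega\subset[T,R-T]$ no contributing arc
or pair wraps around the circle, so $F(\omega)=0$ is equation \ref{id}. Both sides of
that equation are translation invariant, and $R$ is arbitrarily large.
\end{proof}

The next two subsections prove the following statement, which with section \ref{one}
and Lemma \ref{slide} gives (\ref{main3}).

\begin{lemma}\label{core}
If $u$ satisfies the conclusion of Lemma \ref{slide} and is square integrable under
$P\in\DS$, then $\var_Pu\ge B(P)$.
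\end{lemma}

The two terms of $\var u=E\var(u\mid r)+\var E(u\mid r)$ are bounded separately.

\subsection{Noise due to spikes}

Put $u_1(t;r)=E(D_tu\mid r)$ and $u_2(t,t';r)=E(D_tD_{t'}u\mid r)$. By equation
\ref{fock},
\begin{equation}
E\var(u\mid r)\ge E\int_0^Tu_1(t;r)^2r(t)\,dt
+\frac12E\iint_{[0,T]^2}u_2(t,t';r)^2r(t)r(t')\,dt\,dt'.\label{two}
\end{equation}
Let $\omega$ be the spikes of $N$ in $[-T,T+1]$, and take $t\in[0,1]$ and
$|t'-t|<T$. Given their number, the spikes have a joint density. So for almost all
$t,t'$, equation \ref{id} holds almost surely for $\omega$ with neither, either or
both of $t,t'$ added. Taking differences,
\begin{align}
\int_{t-T}^{t}D_tu_s(N)\,ds&=a(0)+2\sum_ja(t-t_j),\label{d1}\\
\int_{\max(t,t')-T}^{\min(t,t')}D_tD_{t'}u_s(N)\,ds&=2a(t-t').\label{d2}
\end{align}
Expectations given $r$ may be taken inside these integrals, almost everywhere with
respect to the weights $r(t)$ and $r(t)r(t')$ respectively. Indeed, with
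$\Lambda=\int_0^Tr$, the Mecke formula gives
\begin{align*}
E\int_0^T|D_tu|\,r(t)\,dt&\le E\big[|u|\{N(T)+\Lambda\}\big],\\
E\iint_{[0,T]^2}|D_tD_{t'}u|\,r(t)r(t')\,dt\,dt'&\le E\big[|u|\{N(T)+\Lambda\}^2\big].
\end{align*}
Both are finite by the fourth moment assumption, and stationarity transfers these
bounds to the integrals over $s$.

Write $r_s=r(s+\cdot)$. The range of integration has length $T$ in (\ref{d1}) and
$T-|t-t'|$ in (\ref{d2}). Conditioning on $r$ and applying the Cauchy--Schwarz
inequality therefore gives
\begin{align*}
\frac{\{a(0)+2(a*r)(t)\}^2}{T}&\le\int u_1(t-s;r_s)^2\,ds,\\
\frac{4a(t-t')^2}{T-|t-t'|}&\le\int u_2(t-s,t'-s;r_s)^2\,ds,
\end{align*}
over the same ranges. Multiply the first line by $r(t)$ and integrate over
$t\in[0,1]$. Multiply the second by $r(t)r(t')$ and integrate over $t\in[0,1]$ and
$|t'-t|<T$. On taking expectations and shifting time by $s$, the right sides become
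the two expectations in (\ref{two}). The left sides become $V_1/T$ and $2V_2(T)/T$.
Hence
\begin{equation}
E\var(u\mid r)\ge\{V_1+V_2(T)\}/T.\label{noise}
\end{equation}

\subsection{Noise due to the rate}

The following lemma is stated for a stationary process $Z$, which may be the rate or
the spike train, with $\rho$ and $T_*$ defined from $Z$.

\begin{lemma}\label{edge}
Suppose $T_*<\infty$. Let $\phi$ be a square integrable function of $Z$ on $[0,T]$.
Let $y,X,Y$ be almost surely finite functions of $Z$ on $[-2T,2T]$, with $y$ square
integrable. Denote their time shifts by subscripts. If for each $R>4T$
\begin{equation}
\int_0^{R-T}\phi_s\,ds-\int_0^Ry_t\,dt=X+Y_R\quad\text{almost surely},\label{cob}
\end{equation}
then $T_*\var\phi\ge\sigma^2$, where $\sigma^2=\int\cov(y,y_t)\,dt$.
\end{lemma}

\begin{proof}
First, $X$ and $Y$ are square integrable. Choose $R$ with $\rho_0=\rho(R-4T)<1$, and
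let $\chi$ clip its argument to $[-c,c]$. Since
$|\chi(X)+\chi(Y_R)|\le|X+Y_R|$,
\[
(1-\rho_0)\{\var\chi(X)+\var\chi(Y)\}\le\var\{\chi(X)+\chi(Y_R)\}\le E(X+Y_R)^2 .
\]
The last term is finite by (\ref{cob}) and does not depend on $c$. With $X'$ an
independent copy of $X$, Fatou's lemma gives $E(X-X')^2<\infty$, and so
$EX^2<\infty$. The same holds for $Y$.

The right side of (\ref{cob}) is thus bounded in mean square as $R\to\infty$, and
$R^{-1}\var\int_0^R\phi_s\,ds\to\sigma^2$. For $D\ge T$ and an integer $J$,
\begin{align*}
\var\int_0^{JD}\phi_s\,ds&=\var\int_0^D\sum_{j=0}^{J-1}\phi_{s+jD}\,ds
\le D^2\var\sum_{j=0}^{J-1}\phi_{jD}\\
&\le JD^2\Big\{1+2\sum_{j\ge1}\rho(jD-T)\Big\}\var\phi .
\end{align*}
Divide by $JD$, let $J\to\infty$ and take the infimum over $D$.
\end{proof}

Now let $Z=r$, $\phi=E(u\mid r)$ and $y_t=y(t)$. Apply equation \ref{id} to the
spikes $\omega$ in $[0,R]$ and condition on $r$. The right side becomes
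\[
E(Q_R\mid r)=a(0)\int_0^Rr(t)\,dt+\iint_{[0,R]^2}a(t-t')r(t)r(t')\,dt\,dt',
\]
which differs from $\int_0^Ry(t)\,dt$ by a fixed function of the rate within $T$ of
each end. On the left side, the range $0\le s\le R-T$ gives
$\int_0^{R-T}\phi_s\,ds$. For $-T\le s<0$, restricting to the event that $N$ has no
spike in $[-T,0)$ shows that
\[
E\{|u_s(\omega)|\mid r\}\le\exp\Big(\int_{-T}^0r\Big)E\{|u_s(N)|\mid r\}.
\]
This is almost surely integrable in $s$. The range therefore contributes a finite
function of $r$ on $[0,T]$ which does not depend on $R$. The range $R-T<s\le R$ is
treated symmetrically. So (\ref{cob}) holds, and $\var E(u\mid r)\ge V_0/T_*$ when
$T_*<\infty$. Together with (\ref{noise}) this proves Lemma \ref{core}.

\subsection{Attainment of the bound}
\label{attain}

Let $A(s,t)=a(s-t)/(T-|s-t|)$ and $\bar A(t)=\int_0^TA(s,t)\,ds$. Since
$\int_0^T\bar A=\int a=0$, the estimator $u^*-2\lambda\sum_j\bar A(t_j)$, with
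$\lambda$ held fixed, is unbiased on $\AT$. Removal of the linear term in this way is
the idea of \citet{St} and \citet{LS}. Under the Poisson law of rate $\lambda$ the
estimator has $u_1=a(0)/T$ and $u_2=2A$, and its higher differences vanish. By
equation \ref{fock} its variance is $\lambda a(0)^2/T+2\lambda^2\iint A^2=B(P)$. Its
trial average attains (\ref{main3}).

Next fix $P\in\DS$ and a window vanishing outside $[-\ell,\ell]$, and let
$T\to\infty$. The difference $Tu^*-Q_T$ is at most
$\ell(T-\ell)^{-1}\sum_{i,j}|a(t_i-t_j)|$ in modulus, and so is bounded in mean
square. So is $E(Q_T\mid r)-\int_0^Ty$. For $Q_T$ the series (\ref{fock}) has only two
terms, and it gives $E\var(Q_T\mid r)=T(V_1+V_2)+O(1)$. Hence
\begin{equation}
T\var u^*\longrightarrow V_1+V_2+\lim_{T\to\infty}\frac1T\var\int_0^Ty(t)\,dt
\label{limit}
\end{equation}
whenever the last limit exists and is finite. If $\rho$ is integrable that limit is
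$V_0$, and also $TB(P)\to V_0+V_1+V_2$, which is positive by (\ref{cs}) below. This
completes the proof of Theorem \ref{full}.

To obtain equation \ref{spec}, write $r=\lambda+G$, so that $a*r=a*G$. Expanding,
\begin{align*}
V_1&=\lambda a(0)^2+4a(0)\int kS_G+4\lambda\int k^2S_G+4\iint a(s)a(t)\kappa_3,\\
V_2&=2\lambda^2\int k^2+\iint k(f)k(f')\{S_G(f-f')+S_G(f+f')\},\\
V_0&=a(0)^2S_G(0)+2\int k^2S_G^2+2a(0)\iint a(s-t)\kappa_3+\iiint a(s)a(t-v)\kappa_4 .
\end{align*}
The part $\lambda\,a*G$ of $y$ contributes nothing to $V_0$ because $\int a=0$.
Adding these, with $a(0)=\int k$, gives the formula.

\subsection{Degrees of freedom}

The Cauchy--Schwarz inequality with weight $r(0)$ gives
\begin{equation}
V_1\ge\frac{\big(E[r(0)\{a(0)+2(a*r)(0)\}]\big)^2}{\lambda}
=\frac{(2\theta-\lambda_{hf})^2}{\lambda}.\label{cs}
\end{equation}
Both $a^2$ and $M-\lambda^2$ are positive definite, so $V_2\ge2\lambda^2\int a^2$.
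Substitution in (\ref{main3}) gives (\ref{main1}). Over $0<x\le1$ the right side of
(\ref{main1}) is least at $x=\min\{1,2\nu_0/(\nu_0+2N_s)\}$, which gives
(\ref{main2}).

For sharpness let $w(\tau)=\max(1-|\tau|,0)$, whose transform is $\sinc^2f$ with
$\sinc f=\sin(\pi f)/(\pi f)$, and let $b(\tau)=w(\tau)\cos2\pi\tau$. Choose
$\lambda$ and $\beta\ge0$ so that $2\lambda\int b^2=1/\gamma$ and
$1+\beta\lambda=1/x_0$. For an integer $n\ge2$ and $0<d<1$ take
\[
a(\tau)=b(\tau)+\frac\beta n\,w(\tau/n)\cos2\pi n\tau,\qquad
r(t)=\lambda\,p_d(nt+\Theta).
\]
Here $\Theta$ is uniform on $[0,1]$, and $p_d$ equals $1/d$ within $d/2$ of an integer
and zero elsewhere. The transform of $a$ is
\[
k(f)=\tfrac12\sum_\pm\big\{\sinc^2(f\pm1)+\beta\sinc^2(n(f\pm n))\big\}.
\]
It equals $\beta/2$ at $\pm n$ and vanishes at the other multiples of $n$, including
zero. So $a$ is a window for $T>n$, and
\[
(a*r)(t)=\beta\lambda\,\sinc(d)\cos2\pi(nt+\Theta).
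\]
The integral of $y$ over a period is not random, so by (\ref{limit})
$T\var u^*\to V_1+V_2$ as $T\to\infty$.

Now let $n\to\infty$. The second part of $a$ tends to zero uniformly and in $L^2$.
The function $M$ is bounded by $\lambda^2/d$ and has period $1/n$ and mean
$\lambda^2$. Hence $a(0)\to1$, $\int a^2\to\int b^2$ and $V_2\to2\lambda^2\int b^2$.
Finally let $d\to0$. Then $a*r\to\beta\lambda$ uniformly on the set where $r>0$, so
$\theta\to\lambda(1+\beta\lambda)$ and $V_1\to\lambda(1+2\beta\lambda)^2$. Along a
diagonal sequence, with $U=U^*$,
\[
x\to x_0,\qquad \frac{\nu_0}{2N_s}\to\gamma,\qquad
\frac{2N_s}{\nu}\to(2-x_0)^2+\frac{x_0^2}{\gamma}.
\]
This completes the proof of Theorem \ref{dof}.

\subsection{Biased estimators}

\begin{proof}[Proof of Theorem \ref{scale}]
Separating pairs within a burst from pairs in different bursts gives
$\theta(P_v)=v^2\theta_1+v^4\theta_2$. Here $\theta_1\ge0$ because $a$ is positive
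definite. Also $\theta_2=\int\tilde aM\ge0$, where $\tilde a$ has the nonnegative
transform $k(f)\,|E\sum_{t\in\xi}e^{-2\pi ift}|^2$.

Let the estimator also see, in each trial, the function $r$ and every burst which has
a spike in $[0,T]$. This can only reduce the minimax error. Given $r$, these bursts
form a Poisson process whose intensity is $v^2$ times a measure not depending on $v$.
The total mass $m(r)$ of that measure satisfies $E\,m(r)\le\lambda T$, as each such
burst supplies at least one spike. The Fisher information for $v$ is $4E\,m(r)$ per
trial, so $\mathcal I\le4N_s$. With $v_0=1$, the prior mean of
$d\theta(P_v)/dv=2v\theta_1+4v^3\theta_2$ is at least
$2\theta_1+4\theta_2=2(2\theta-\theta_1)$. Equation \ref{vt} gives the result.
\end{proof}

The next proof uses the duality between information bounds and unbiased estimation in
mixture models \citep{TL,vdV}.

\begin{proof}[Proof of Theorem \ref{trials}]
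Let $J$ be the left side of (\ref{main4}), which may be assumed finite. For bounded
$g$ with $\int g\,d\Pi=0$ and small $|v|$, the laws
\[
P^{(v)}=(1-\delta)P+\delta\int P_z\{1+vg(z)\}\,\Pi(dz)
\]
belong to $\mathcal N_\delta(P)$. Let $E_0$ refer to $P^{(0)}$. On $[0,T]$, $P^{(v)}$
has density $1+vs_g$ with respect to $P^{(0)}$, where $s_g$ is bounded, is linear in
$g$, and satisfies
\[
E_0(Fs_g)=\delta\int(E_{P_z}F)\,g(z)\,\Pi(dz)
\]
for integrable $F$. The information in $N_T$ trials is
$N_TE_0\{s_g^2/(1+vs_g)\}$, and $\theta(P^{(v)})$ is linear in $v$ with slope
$L(g)=\delta\int\theta(P_z)g(z)\,\Pi(dz)$. Apply (\ref{vt}) with $v_0=0$, and let
$N_T\to\infty$ and then $\eta\to0$. This gives $L(g)^2\le J\,E_0s_g^2$.

Thus $s_g\mapsto L(g)$ is a well defined linear functional of norm at most $\sqrt J$.
By the Riesz theorem there is a $u$ with $E_0u^2\le J$ and $E_0(us_g)=L(g)$ for all
such $g$. It follows that $E_{P_z}u-\theta(P_z)$ is constant for $\Pi$-almost every
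$z$. After this constant is subtracted, Lemmas \ref{slide} and \ref{core} apply, and
\[
J\ge\var_{P^{(0)}}u\ge(1-\delta)\var_Pu\ge(1-\delta)B(P).\qedhere
\]
\end{proof}

\subsection{General trains}

\begin{proof}[Proof of Theorem \ref{general}]
By section \ref{one} it suffices to consider a single trial estimator $u$, unbiased
on $\AT$ and square integrable under $P$. The empty train gives $u(\emptyset)=0$.
Repeat any finite set $\omega$ with a period exceeding its diameter by more than $2T$,
and shift it by a uniform phase. The resulting law is in $\AT$, and unbiasedness under
it is equation \ref{id}. That equation therefore holds for every $\omega$.

Put
\[
y_t=\frac1T\sum_{t_i\in[t,t+T]}\sum_ja(t_i-t_j).
\]
For $R>4T$, the difference $Q_R-\int_0^Ry_t\,dt$ is the sum of two fixed square
integrable functions, of the spikes within $2T$ of $0$ and of $R$. Since $\rho$ is
integrable, $V$ exists and equals $\int\cov(y_0,y_t)\,dt$. Equation \ref{id} for the
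spikes in $[0,R]$ now has the form (\ref{cob}) with $Z=N$ and $\phi=u$, the ranges
$-T\le s<0$ and $R-T<s\le R$ being absorbed into $X$ and $Y_R$. Lemma \ref{edge} gives
$\var u\ge V/T_*$.
\end{proof}

\end{document}
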